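\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assu}{Assumption}
\renewcommand\thetheorem{\arabic{section}.\arabic{theorem}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\SD}{\operatorname{SD}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\extra}{\operatorname{extra}}

\begin{document}

\title{A Dimension-Free Byzantine-Resilient Median\\ for Positive Definite Matrices and Subspaces}
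\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies how to combine $L$ matrices, or $L$ subspaces, when $f<L/2$ of them are Byzantine. Guarantees for the geometric median need most inputs to be accurate as a whole. We show that it is enough for each direction to be accurate in most inputs, with a different majority in each direction.

Our main result is that positive definite matrices have a median in the Loewner order, up to a factor that does not depend on the dimension. From any $A_1,\dots,A_L\succ0$ one can compute an $M$ such that, for every $B\succ0$, $M\preceq CB$ whenever $L-f$ inputs are $\preceq B$, and $M\succeq B/C$ whenever $L-f$ inputs are $\succeq B$. Here $C=(L-f)/(L-2f)$. This constant is the best possible for every $L$ and $f$. The geometric median achieves no finite constant, whichever norm is used to define it.

Our second result is a median trick for matrices. It turns $O(\log n)$ independent $n\times n$ estimates, each accurate on any fixed vector with probability slightly above $1/2$, into one estimate that is accurate on all vectors. We also obtain a median for subspaces that is computable in time linear in $n$ and $L$. It gives one-shot Byzantine-resilient PCA for nodes that miss shared components and have private ones, up to the exact identifiability threshold.
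\end{abstract}

\section{Introduction}

In federated learning, $L$ nodes send summaries of their data to a center, and the center combines them. Some nodes may be Byzantine: they know all the data, collude, and send whatever they like. When the summaries are numbers, the median is an ideal defense. Every upper bound that holds for a majority of the inputs also holds for their median, and so does every lower bound. The center does not need to know these bounds, and the good inputs do not need to be close to each other.

In principal components analysis (PCA) and related problems, the summaries are covariance matrices or subspaces. Singh and Vaswani \cite{SV} introduced the Subspace Median for this case. It computes the geometric median (GM) of the nodes' projection matrices and returns the nearest input. Its guarantee is of a weaker kind than the scalar one: if a majority of the inputs lie in one small ball, then the output is near that ball. This says nothing when each node misses a few principal components, or has a few of its own, even if every single direction is reported correctly by almost all nodes. For this reason \cite{SV} works with identically distributed nodes and expects heterogeneous ones to need a bound on their differences. It also asks for other notions of a median of subspaces, ones that avoid working with vectors of length $n^2$.

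This work shows that the order property of the scalar median extends to matrices with a loss that is independent of the dimension, and it finds this loss exactly. Medians for subspaces, rectangular matrices and confidence ellipsoids follow by encoding each of these as a positive definite matrix.

\subsection{Existing Work}

\subsubsection{Medians defined by a distance}
The GM \cite{minsker15,chen17}, and rules that select a central input \cite{hsu}, preserve any ball that contains most of the inputs, up to a constant factor in its radius. For subspaces, such rules were studied in Frobenius distance in \cite{SV} and in spectral distance in \cite{charis}. For positive definite matrices there is also a Riemannian median; see \cite{nakagawa}. With heterogeneous nodes, guarantees of this kind contain the spread of the good inputs. For general vector inputs such a term cannot be avoided \cite{karimireddy}.

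\subsubsection{Guarantees that do not refer to a distance}
An output that is sure to lie in the convex hull of the good inputs needs $L>(d+1)f$ in dimension $d$ \cite{mendes}. The Loewner order is not a lattice \cite{kadison}, so the usual max-min formula for a median is not available for matrices. Marzullo's rule \cite{marzullo} fuses intervals of which a minority may be wrong, and \cite{chew} extends it to boxes and balls.

\subsubsection{Matrix means and M-estimators of scatter}
Our iterative algorithm uses the parallel sum of Anderson and Duffin \cite{anderson}. Its fixed point is not new. Up to scaling, it is the log-determinant divergence mean of \cite{chebbi,sra}. Monotonicity of means of this type is studied in \cite{palfia}. It is also a matrix-weighted relative of the scatter estimators of Maronna and Tyler \cite{maronna,tyler} and of their version for subspaces \cite{auderset}. We have not found the majority guarantees below in this literature.

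\subsubsection{Heavy-tailed random matrices}
Minsker \cite{minsker18} estimates the mean of a random matrix in spectral norm, with logarithmic dependence on the dimension, given a bound on its matrix variance. This is the closest result to our median trick, which assumes no moments.

\subsubsection{Heterogeneous PCA and robust subspace recovery}
Models with shared and private components are studied without attacks in \cite{ajive,perpca}. Multi-task models with outlying tasks or Byzantine clients are studied in \cite{liuweng,toso}. When each input is a single vector, Tyler's estimator and related scaling methods recover a subspace that contains enough of the inputs \cite{hardt,zhang}.

\subsection{Our Contributions}

Our first contribution is the Loewner median. Theorem \ref{thm:main} constructs it by a semidefinite program (SDP) and shows that it loses a factor of $(L-f)/(L-2f)$. Theorem \ref{thm:lower} shows that no rule loses less. The argument that one would try first, based on John's ellipsoid, loses $\sqrt n$. Proposition \ref{prop:gm} shows that the GM in any norm loses an unbounded factor, even with two Byzantine nodes.

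Our second contribution is the median trick, Theorems \ref{thm:iter} and \ref{thm:rect}. Its hypothesis concerns one fixed direction at a time, and its conclusion holds in all directions at once. A net argument would need at least order $n$ nodes for this. We need order $\log n$, which is optimal. The result tolerates any Byzantine fraction below $1/2$. It also allows every input to be arbitrarily wrong on a subspace of its own.

Our third contribution is a median for subspaces, Theorem \ref{thm:sub}. For inputs of dimension at most $r$ and a constant majority margin, it takes time $Lnr^2$ up to logarithmic factors. It needs no input to be close to the answer. Corollary \ref{cor:pca} applies it to heterogeneous federated PCA. The shared subspace is recovered whenever each shared direction has more support than any private direction and the Byzantine nodes together, and this condition cannot be weakened. Finally, Corollary \ref{cor:ell} gives a dimension-free version of Marzullo's rule for ellipsoids.

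\subsection{Novelty of our algorithmic and proof techniques}

A Loewner median must satisfy exponentially many matrix inequalities, two for each majority. We replace the upper ones by a sufficient condition of polynomial size. This uses the standard formula for a trimmed sum \cite{cvar}, as in robust semidefinite optimization \cite{bental}. We do the same for the inverses. Conditions of this type can be conservative by a factor that grows with $n$.

The new step, Lemma \ref{lem:dual}, shows that the two conditions can nevertheless always be met together. A change of basis makes their two dual variables equal, and the claim then reduces to a scalar inequality. That last reduction is the one behind the Fuchs--van de Graaf inequality \cite{fuchs}. The matching lower bound uses the counting pattern of the quantum adversary method \cite{ambainis}.

For the iteration, we use comparison with an upper and a lower barrier, a standard device for monotone maps. The contribution of one node at a barrier is a matrix between $0$ and $I$, whatever that node sends. Lemma \ref{lem:vote} bounds this matrix one direction at a time. Since it is bounded, one application of the matrix Chernoff inequality then covers all directions.

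\subsection{Organization}
Sec.~\ref{sec:setup} defines the problem. Sec.~\ref{sec:pd} treats positive definite matrices. Sec.~\ref{sec:sub} treats subspaces and PCA, and Sec.~\ref{sec:rect} treats rectangular matrices and ellipsoids. The proofs are in Sec.~\ref{sec:proofs}. We conclude in Sec.~\ref{sec:concl}.

\section{Problem set-up, Notation, and Parallel Sum Preliminaries}\label{sec:setup}

\subsection{Problem setup}

\begin{assu}[Byzantine nodes]
At most $f=\tau L$ of the $L$ nodes are Byzantine, with $\tau<1/2$. They may send any messages, chosen with full knowledge of all the data. The center replaces a malformed message by a default one, so every received message is of the expected type.
\end{assu}

\subsubsection{Medians in the Loewner order}
The center receives $n\times n$ matrices $A_1,\dots,A_L\succ0$.

\begin{definition}\label{def:median}
Let $h,h'\in[L]$. A matrix $M\succ0$ is a \emph{$(C_+,C_-)$-median for quorums $(h,h')$} if, for every $B\succ0$,
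\begin{enumerate}
\item $A_\ell\preceq B$ for at least $h$ indices $\ell$ implies $M\preceq C_+B$; and
\item $A_\ell\succeq B$ for at least $h'$ indices $\ell$ implies $M\succeq B/C_-$.
\end{enumerate}
\end{definition}

The main case is $h=h'=L-f$. Other quorums give other quantiles. Rescaling $M$ trades $C_+$ against $C_-$, so we call $\sqrt{C_+C_-}$ the \emph{distortion}. Since $B$ is arbitrary, the definition already lets each direction choose its own majority.

\begin{fact}\label{fact:dir}
$M$ is a $(C_+,C_-)$-median if and only if, for every $x\in\R^n$,
\begin{align*}
x^\top Mx&\le C_+\cdot\big(\text{$h$-th smallest of the numbers } x^\top A_\ell x\big),\\
x^\top M^{-1}x&\le C_-\cdot\big(\text{$h'$-th smallest of the numbers } x^\top A_\ell^{-1}x\big).
\end{align*}
\end{fact}
\begin{proof} See Sec.~\ref{pf:fact}. \end{proof}

\subsubsection{Fractional votes}
A node that is badly wrong on one line is also wrong on almost every vector, because almost every vector has a component on that line. We count such a node against a direction only in proportion to that component.

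By a \emph{cone} we mean a nonempty closed set $\G$ that is closed under multiplication by real scalars. For $x\ne0$, let
\[
\dis_B(x,\G):=\min_{x'\in\G}\frac{\|x-x'\|_B^2}{\|x\|_B^2}\in[0,1],\qquad\text{where }\|x\|_B^2:=x^\top Bx .
\]
We omit $B$ when $B=I$. If $\G$ is the set of vectors on which a node is accurate, we call this number the node's \emph{dissent} at $x$. It is $0$ if the node is accurate on $x$. If $B=I$ and the node is accurate on the orthogonal complement of a subspace $\mathcal W$, it is at most $x^\top P_{\mathcal W}x$ for unit $x$. The dissent of $A$ from the upper bound $B$ is
\[
D(A,B;x):=\dis_B\big(x,\ \{x':\|x'\|_A\le\|x'\|_B\}\big).
\]
Its dissent from the lower bound $B$ is $D(A^{-1},B^{-1};x)$.

\begin{definition}\label{def:level}
Let $D_\ell(x)\in[0,1]$ be a dissent computed from the message of node $\ell$. We say that it has \emph{level at most $\beta$} in either of two settings.
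\begin{itemize}
\item[(D)] For the received messages, $\frac1L\sum_\ell D_\ell(x)\le\beta$ for every $x$.
\item[(R)] The intended messages are independent and satisfy $\tau+\frac1L\sum_\ell\E D_\ell(x)\le\beta$ for every fixed $x$. An adversary sees them all and then replaces at most $\tau L$ of them.
\end{itemize}
\end{definition}

In (D), each Byzantine node adds at most $1/L$ to the average. Condition (R) holds, for example, if each node is accurate on each fixed $x$ with probability at least $1-\beta+\tau$.

\subsection{Notation}
We write $[L]=\{1,\dots,L\}$, and $\|\cdot\|$ for the Euclidean and spectral norms. For a subspace $\U$, $P_\U$ is the orthogonal projection onto it. The subspace distance is $\SD(\U,\U'):=\|P_\U-P_{\U'}\|$. Running times count exact arithmetic operations, and a thin SVD of an $n\times m$ matrix costs $O(nm\min\{n,m\})$.

\subsection{Parallel sum}
For $A,B\succ0$ the parallel sum is $A:B=(A^{-1}+B^{-1})^{-1}$. It is increasing in both arguments, and it satisfies \cite{anderson}
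\begin{equation}\label{eq:par}
x^\top(A:B)x=\min_{x'}\big\{\|x'\|_A^2+\|x-x'\|_B^2\big\},\qquad A:B=B-B(A+B)^{-1}B .
\end{equation}
In particular $0\prec A:B\preceq B$, however large or small $A$ is.

\section{Resilient Aggregation of Positive Definite Matrices}\label{sec:pd}

\subsection{Proposed solution: Loewner Median}

Consider the following SDP in a scalar $t$ and symmetric matrices $\Theta,\Theta',Z_\ell,Z'_\ell$:
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{maximize } t\quad\text{subject to}\quad
&\begin{pmatrix}X&tI\\ tI&X'\end{pmatrix}\succeq0,\qquad X:=h\Theta-\sum_\ell Z_\ell,\qquad X':=h'\Theta'-\sum_\ell Z'_\ell,\\
&Z_\ell\succeq0,\quad Z_\ell\succeq\Theta-A_\ell,\quad Z'_\ell\succeq0,\quad Z'_\ell\succeq\Theta'-A_\ell^{-1},\qquad\ell\in[L].
\end{aligned}
\end{equation}
The Loewner Median is $M:=X/t$ at an optimal solution.

\begin{theorem}[Loewner Median guarantee]\label{thm:main}
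Let $h,h'<L$ and $g:=h+h'-L\ge1$. For every $n$ and all $A_1,\dots,A_L\succ0$, the maximum in \eqref{eq:sdp} is attained and is at least $g$. For all $H,H'\subseteq[L]$ with $|H|=h$ and $|H'|=h'$,
\begin{equation}\label{eq:sandwich}
g\Big(\sum_{\ell\in H'}A_\ell^{-1}\Big)^{-1}\ \preceq\ M\ \preceq\ \frac1g\sum_{\ell\in H}A_\ell .
\end{equation}
Thus $M$ is an $(h/g,\,h'/g)$-median. For $h=h'=L-f$, its distortion is at most
\[
\frac{L-f}{L-2f}=\frac{1-\tau}{1-2\tau}.
\]
If the eigenvalues of the inputs lie in $[1/\kappa,\kappa]$ and $0<\eta<1$, a matrix that satisfies \eqref{eq:sandwich} with $g-\eta$ in place of $g$ can be computed in time polynomial in $n$, $L$, $\log\kappa$ and $\log(1/\eta)$.
\end{theorem}
\begin{proof} See Sec.~\ref{pf:main}. \end{proof}

For a single pair $(H,H')$, the two outer terms of \eqref{eq:sandwich} are ordered by the harmonic-arithmetic mean inequality on $H\cap H'$. The content of the theorem is that one matrix fits between all the pairs. The constant cannot be improved.

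\begin{theorem}[Optimality]\label{thm:lower}
Let $h,h',g$ be as above and let $n\ge\binom Lh\binom hg$. If $C_+C_-<hh'/g^2$, there are $n\times n$ inputs that have no $(C_+,C_-)$-median.
\end{theorem}
\begin{proof} See Sec.~\ref{pf:lower}. \end{proof}

\subsection{An iterative solution, and the median trick}

Algorithm \ref{alg:iter} replaces the SDP by a short iteration. Each input is first capped at the current iterate by a parallel sum, and the capped inputs are then averaged. For scalars, the iterate grows if much more than an $\alpha$ fraction of the inputs lie far above it. It shrinks if much more than a $1-\alpha$ fraction lie far below it. The choice $\alpha=1/2$ gives a median.

\begin{algorithm}[t]
\caption{Parallel Sum Iteration}\label{alg:iter}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $A_1,\dots,A_L\succ0$. \textbf{Parameters:} $\alpha\in(0,1)$, $T$.
\STATE $M_0\leftarrow I$
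\FOR{$t=0,\dots,T-1$}
\STATE $M_{t+1}\leftarrow\Psi(M_t):=\frac1{\alpha L}\sum_{\ell=1}^L(M_t:A_\ell)$
\ENDFOR
\STATE \textbf{Output} $M_T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Median trick in the Loewner order]\label{thm:iter}
Let $0<\gamma\le\min\{\alpha,1-\alpha\}$, $\kappa\ge1$ and $T\ge\frac4\gamma\log\kappa$. Fix any $B\succ0$. It is not given to the algorithm.
\begin{enumerate}
\item If $B\succeq I/\kappa$ and $D(A_\ell,B;\cdot)$ has level at most $\alpha-\gamma$, then $M_T\preceq\frac4\gamma B$.
\item If $B\preceq\kappa I$ and $D(A_\ell^{-1},B^{-1};\cdot)$ has level at most $1-\alpha-\gamma$, then $M_T\succeq\frac\gamma4B$.
\end{enumerate}
In setting (D) both statements are deterministic. In setting (R) each holds with probability at least $1-ne^{-\gamma^2L/8}$. They also hold for inexact updates that satisfy
\begin{equation}\label{eq:inexact}
\Psi(M_t)\preceq M_{t+1}\preceq\Psi(M_t)+\tfrac\gamma4M_t .
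\end{equation}
\end{theorem}
\begin{proof} See Sec.~\ref{pf:iter}. \end{proof}

The number of iterations depends on $B$ and not on the Byzantine messages. The order $1/\gamma$ of the loss is optimal: with $\gamma=1/2-\tau$, Theorem \ref{thm:lower} shows that any rule has distortion at least $1/(4\gamma)$.

\begin{remark}[The fixed point]\label{rem:fixed}
For $\alpha=1/2$, any fixed point $M\succ0$ of $\Psi$ has distortion at most $L/(L-2f)$, for all $f<L/2$ at once. To see this, suppose that $L-f$ inputs are $\preceq B$, and let $s$ be the least number with $M\preceq sB$. Then
\[
M\preceq\Psi(sB)\preceq2s\Big(\frac{1-\tau}{1+s}+\tau\Big)B,
\]
and minimality forces $s\le1/(1-2\tau)$. Now suppose that $L-f$ inputs are $\succeq B$, and let $s$ be the largest number with $M\succeq sB$. Then $M\succeq2s\frac{1-\tau}{1+s}B$, which forces $s\ge1-2\tau$. Thus the mean of \cite{chebbi,sra} is a Loewner median, within a factor of two of the best one.
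\end{remark}

\subsection{Alternate solution 1: geometric medians and selection rules}

The GM in a norm $\|\cdot\|_\diamond$ minimizes $\sum_\ell\|M-A_\ell\|_\diamond$. The Frobenius GM of \cite{minsker15,SV} and the entrywise median are special cases. No choice of norm works.

\begin{prop}\label{prop:gm}
Let $L\ge5$ and $n\ge(L-1)(L-2)$. For every norm on the symmetric $n\times n$ matrices and every $\eta>0$, there are $L$ positive definite inputs with the following property. At least $L-2$ of them are $\succeq I$, yet their GM is unique and has smallest eigenvalue $\eta$.
\end{prop}
\begin{proof} See Sec.~\ref{pf:gm}. \end{proof}

A rule that returns one of its inputs also fails. Take $A_\ell=I-(1-\eta)e_\ell e_\ell^\top$. If the rule returns $M=A_j$, then $e_j^\top M^{-1}e_j=1/\eta$, while $e_j^\top A_\ell^{-1}e_j=1$ for the other $L-1$ inputs.

\subsection{Alternate solution 2: John's ellipsoid}

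Let $\mathcal X$ be the set of $x$ with $x^\top A_\ell x\le1$ for at least $L-f$ nodes. Define $\mathcal Y$ in the same way from the inverses. Two majorities share a node, so $|x^\top y|\le1$ on $\mathcal X\times\mathcal Y$. By John's theorem \cite{john}, some ellipsoid $\{x:x^\top Mx\le1\}$ lies between the convex hull of $\mathcal X$ and $\sqrt n$ times this hull. This $M$ is a $(1,n)$-median. Table \ref{tab} summarizes the comparison.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Rule}&\textbf{Distortion for $h=h'=L-f$}\\ \hline
GM in any norm ($f\ge2$)&unbounded\\
Any rule that returns an input ($f\ge1$)&unbounded\\
John's ellipsoid&at most $\sqrt n$\\
Fixed point of Algorithm \ref{alg:iter}&at most $L/(L-2f)$\\
Loewner Median \eqref{eq:sdp}&$(L-f)/(L-2f)$, optimal\\ \hline
\end{tabular}
\caption{Worst-case distortion of aggregation rules.}\label{tab}
\end{table}

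\section{Application 1: Resilient Subspace Estimation and Federated PCA}\label{sec:sub}

\subsection{A median for subspaces}

Node $\ell$ sends a basis of a subspace $\U_\ell\subseteq\R^n$ of dimension at most $r$. Write $P_\ell=P_{\U_\ell}$. For an accuracy $\delta\in(0,1)$, encode a subspace as
\[
A(\U):=\delta^{-1}P_\U+\delta(I-P_\U).
\]
Note that $A(\U)^{-1}=A(\U^\perp)$. The center runs Algorithm \ref{alg:iter} on the matrices $A(\U_\ell)$ with $T=\lceil\frac4\gamma\log\frac1\delta\rceil$. It outputs the span $\hat\U$ of the eigenvectors of $M_T$ with eigenvalue above $1$.

Let $\U$ be a nonzero proper subspace. A node can err by missing a direction $x\in\U$, or by reporting an extra direction $y\in\U^\perp$. We measure these errors by
\begin{align*}
\miss_\ell(x)&:=\dis\big(x,\ \{x'\in\U:\|(I-P_\ell)x'\|\le\delta\|x'\|\}\big),\\
\extra_\ell(y)&:=\dis\big(y,\ \{y'\in\U^\perp:\|P_\ell y'\|\le\delta\|y'\|\}\big).
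\end{align*}

\begin{theorem}[Subspace guarantee]\label{thm:sub}
Let $0<\gamma\le\min\{\alpha,1-\alpha\}$, and fix $\U$. Neither $\U$ nor its dimension is given to the algorithm.
\begin{enumerate}
\item If $\extra_\ell$ has level at most $\alpha-\gamma$, then $\|P_{\hat\U}(I-P_\U)\|\le\sqrt{12\delta/\gamma}$.
\item If $\miss_\ell$ has level at most $1-\alpha-\gamma$, then $\|(I-P_{\hat\U})P_\U\|\le\sqrt{12\delta/\gamma}$.
\item If both hold, then $\SD(\hat\U,\U)\le12\delta/\gamma$.
\end{enumerate}
These statements are deterministic in setting (D). In setting (R) they hold with probability at least $1-2ne^{-\gamma^2L/8}$. An implementation with the same guarantees takes time $O(Lnr^2\gamma^{-4}\log^2(2/\delta))$.
\end{theorem}
\begin{proof} See Secs.~\ref{pf:sub} and \ref{pf:time}. \end{proof}

The first two parts do not need the nodes to agree on any one subspace. Take $\alpha=1/2$ and $\gamma=1/2-\tau$, and apply them to hyperplanes and lines. Every unit vector within $\delta$ of $L-f$ inputs is then within $\sqrt{12\delta/\gamma}$ of $\hat\U$. The same holds for the orthogonal complements. In this generality the square root cannot be removed.

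\begin{prop}\label{prop:sqrt}
Let $1\le f<L/2$ and $k=\lceil L/f\rceil$. There are subspaces $\U_1,\dots,\U_L$ of $\R^{k+1}$ such that every subspace $\mathcal V$ fails in one of two ways:
\begin{itemize}
\item some unit $x$ that lies in $L-f$ inputs has $\|(I-P_{\mathcal V})x\|>\frac12\sqrt{\delta/k}$; or
\item some unit $y$ with $\|P_\ell y\|\le\delta$ for all $\ell$ has $\|P_{\mathcal V}y\|>\frac12\sqrt{\delta/k}$.
\end{itemize}
\end{prop}
\begin{proof} See Sec.~\ref{pf:sqrt}. \end{proof}

\subsection{Federated PCA with heterogeneous nodes}

Each good node $\ell$ observes $q_\ell$ i.i.d.\ zero-mean vectors $d\in\R^n$ with covariance $\Sigma_\ell$. They are sub-Gaussian: $\|x^\top d\|_{\psi_2}\le K\|x\|_{\Sigma_\ell}$ for all $x$. Let $\U^*_\ell$ be the span of the top $r_\ell\le r$ eigenvectors of $\Sigma_\ell$. Assume that $\|\Sigma_\ell\|\le\sigma$ and $\lambda_{r_\ell}(\Sigma_\ell)-\lambda_{r_\ell+1}(\Sigma_\ell)\ge\Delta$. The node sends the top $r_\ell$ eigenvectors of its sample covariance, once.

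The goal is a nonzero proper subspace $\U^*$. Node $\ell$ sees only the part $\mathcal S_\ell:=\U^*\cap\U^*_\ell$ of it. The node also has a private part $\mathcal T_\ell:=(I-P_{\U^*})\,\U^*_\ell$. Suppose that the center knows numbers $a,b\in[0,1]$ with
\begin{equation}\label{eq:ab}
\frac1L\sum_{\ell\text{ good}}P_{\mathcal S_\ell}\succeq aP_{\U^*},\qquad\frac1L\sum_{\ell\text{ good}}P_{\mathcal T_\ell}\preceq bI .
\end{equation}

\begin{cor}[Heterogeneous PCA]\label{cor:pca}
Suppose that $a>b+\tau$, and pick $\eps\in(0,1)$. Set $\gamma=(a-b-\tau)/2$, $\alpha=a-\gamma$ and $\delta=\gamma\eps/12$. There is a numerical constant $C_0$ such that, if every good node has
\[
q_\ell\ge C_0K^4\,\frac{\sigma^2}{\Delta^2}\cdot\frac{n+\log L}{\gamma^2\eps^2},
\]
then $\SD(\hat\U,\U^*)\le\eps$ with probability at least $1-2e^{-n}$.

Conversely, let $n\ge4$ and $r\ge3$, and let $a,b,\tau$ be multiples of $1/L$ with $0<a\le\min\{1-\tau,\,b+\tau\}$. Then no method has error below $1/2$ with probability above $1/2$ on all instances that satisfy \eqref{eq:ab}. This is so for any number of samples and any amount of communication.
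\end{cor}
\begin{proof} See Sec.~\ref{pf:pca}. \end{proof}

\subsection{Discussion and Comparisons}

The setting of \cite{SV} is $a=1-\tau$ and $b=0$. Our condition is then $\tau<1/2$, and each node needs order $n$ samples for a bound in spectral distance. In that special case a selection rule already suffices \cite{charis}.

The gain is for heterogeneous nodes. For example, let $\tau=0.2$, and suppose that each vector of an orthonormal basis of $\U^*$ is seen by $60\%$ of the good nodes. Then $a=0.48$, and any private components with $b<0.28$ are tolerated. Every input may be at distance $1$ from $\U^*$, which is the largest distance possible. A rule that returns an input, such as the Subspace Median, then has error $1$. The error in Corollary \ref{cor:pca} tends to zero.

The same argument applies to any local solver that returns a $\delta$-accurate subspace. In low rank column-wise sensing with the columns split across nodes, the columns of a node span a subspace of the true column span, so $b=0$. If each good node can estimate its own span, the full span is recovered whenever $a>\tau$. No bound on the differences between nodes is needed.

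As with the Subspace Median, the final accuracy is of the order of one node's accuracy. We claim no gain from pooling samples across nodes.

\section{Application 2: Rectangular Matrices and Confidence Ellipsoids}\label{sec:rect}

\subsection{The median trick in spectral norm}

A constant factor in the Loewner order is enough to obtain any additive accuracy. Suppose that node $\ell$ sends an estimate $Y_\ell$ of $Y^*\in\R^{n_1\times n_2}$. For an $\eps>0$, encode a matrix $Y$ as the positive definite quadratic form
\[
Q_Y(v,z):=\|v\|^2+\|z-Yv/\eps\|^2,\qquad v\in\R^{n_2},\ z\in\R^{n_1}.
\]
The center runs Algorithm \ref{alg:iter} on these forms with $\alpha=1/2$. It outputs $\hat Y:=-\eps M_{zz}^{-1}M_{zv}$, where $M_{zz}$ and $M_{zv}$ are blocks of $M_T$.

\begin{theorem}\label{thm:rect}
Let $0<\gamma\le1/2$ and $T\ge\frac8\gamma\log(1+\|Y^*\|/\eps)$. Suppose that both
\[
\dis\big(v,\{v':\|(Y_\ell-Y^*)v'\|\le\eps\|v'\|\}\big)\quad\text{and}\quad\dis\big(u,\{u':\|(Y_\ell-Y^*)^\top u'\|\le\eps\|u'\|\}\big)
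\]
have level at most $1/2-\gamma$. Then $\|\hat Y-Y^*\|\le12\eps/\gamma$. This is deterministic in setting (D). In setting (R) it holds with probability at least $1-2(n_1+n_2)e^{-\gamma^2L/8}$.
\end{theorem}
\begin{proof} See Sec.~\ref{pf:rect}. \end{proof}

In particular, it is enough that the intended estimates are independent and that, for all fixed unit $u,v$,
\[
\Pr\{\|(Y_\ell-Y^*)v\|\le\eps\}\ge\tfrac12+\tau+\gamma,\qquad\Pr\{\|(Y_\ell-Y^*)^\top u\|\le\eps\}\ge\tfrac12+\tau+\gamma .
\]

\begin{remark}[Order $\log n$ nodes are necessary]
Let $Y^*$ be an $n\times n$ diagonal matrix with independent uniform entries $\pm N$, where $N$ is arbitrarily large. Let each node flip each sign independently with probability $1/4$. Given $Y^*$, both expected dissents are at most $1/4$ for every $\eps$. The best guess of each sign is wrong with probability at least $4^{-L}$, independently across signs. So if $L\le\log_4n$, every estimator has error at least $N$ with probability at least $1-1/e$.
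\end{remark}

\subsection{Fusing confidence ellipsoids}

In federated least squares with different designs, each node is accurate in different directions. Suppose that node $\ell$ reports an ellipsoid $\{\theta:\|\theta-\theta_\ell\|_{A_\ell}\le1\}$, and that at least $L-f$ of these contain the true $\theta^*$. The half-width of the $\ell$-th ellipsoid in direction $y$ is $w_\ell(y):=\|y\|_{A_\ell^{-1}}$. Let $w_{(j)}(y)$ be the $j$-th smallest of these.

\begin{cor}\label{cor:ell}
Let $f\ge1$ and $2f<j\le L$. From one Loewner Median in dimension $n+1$, the center obtains an ellipsoid $\mathcal E$ that contains $\theta^*$ and satisfies
\[
|y^\top(\theta-\theta^*)|\le\frac{2\sqrt{(L-f)(j-f)}}{j-2f}\;w_{(j)}(y)\qquad\text{for all }\theta\in\mathcal E\text{ and }y\in\R^n .
\]
\end{cor}
\begin{proof} See Sec.~\ref{pf:ell}. \end{proof}

For $f=L/4$ and $j=3L/4$ the factor is less than $5$, in every dimension.

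\section{Proofs}\label{sec:proofs}

\subsection{Proof of Fact \ref{fact:dir}}\label{pf:fact}

The second condition is the first one applied to the inverses, so we consider only the first. If $h$ inputs are $\preceq B$, then the $h$-th smallest $x^\top A_\ell x$ is at most $x^\top Bx$. This gives the ``if'' part.

For the converse, scale $x\ne0$ so that the $h$-th smallest value is $1$. Then $xx^\top\preceq A_\ell^{-1}$ for $h$ indices. Choose $\lambda>0$ with $\lambda I\preceq A_\ell^{-1}$ for all $\ell$. For $\eta\in(0,1)$ define $B^{-1}:=(1-\eta)xx^\top+\eta\lambda I$. Then $A_\ell\preceq B$ for those $h$ indices, and $x^\top Bx\le1/(1-\eta)$. Hence $x^\top Mx\le C_+/(1-\eta)$. Let $\eta\to0$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\begin{lemma}\label{lem:dual}
Suppose that
\[
\begin{pmatrix}R&-Q\\-Q^\top&R'\end{pmatrix}\succeq0,\qquad0\preceq R_\ell\preceq R,\qquad0\preceq R'_\ell\preceq R',\qquad\sum_\ell R_\ell=hR,\qquad\sum_\ell R'_\ell=h'R' .
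\]
Then, for all $A_1,\dots,A_L\succ0$,
\[
\sum_\ell\big[\tr(R_\ell A_\ell)+\tr(R'_\ell A_\ell^{-1})\big]\ge2g\tr Q .
\]
\end{lemma}

\begin{proof}
The hypotheses are preserved if we add $\eta I$ to $R$ and $R'$, add $\eta(h/L)I$ to each $R_\ell$, and add $\eta(h'/L)I$ to each $R'_\ell$. By continuity we may therefore assume that $R,R'\succ0$.

Let $G\succ0$ be the square root of $R^{-1/2}(R^{1/2}R'R^{1/2})^{1/2}R^{-1/2}$. Then $G^2RG^2=R'$, so $GRG=G^{-1}R'G^{-1}$. Make the substitutions
\begin{gather*}
R\to GRG,\qquad R_\ell\to GR_\ell G,\qquad R'\to G^{-1}R'G^{-1},\qquad R'_\ell\to G^{-1}R'_\ell G^{-1},\\
Q\to GQG^{-1},\qquad A_\ell\to G^{-1}A_\ell G^{-1}.
\end{gather*}
They preserve the hypotheses and every trace in the conclusion. So we may assume that $R=R'$. Evaluating the block matrix at the vectors $(e_i,e_i)$ and summing over $i$ gives $\tr Q\le\tr R$.

Fix $\ell$. Let $x$ be a unit eigenvector of $A_\ell$ with eigenvalue $\lambda$. The numbers $p=x^\top R_\ell x$ and $p'=x^\top R'_\ell x$ both lie in $[0,x^\top Rx]$. Therefore
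\[
\lambda p+p'/\lambda\ \ge\ 2\sqrt{pp'}\ \ge\ 2\min\{p,p'\}\ \ge\ 2(p+p'-x^\top Rx).
\]
Summing over an orthonormal eigenbasis of $A_\ell$ gives
\[
\tr(R_\ell A_\ell)+\tr(R'_\ell A_\ell^{-1})\ge2(\tr R_\ell+\tr R'_\ell-\tr R).
\]
Summing over $\ell$ gives the lower bound $2(h+h'-L)\tr R\ge2g\tr Q$.
\end{proof}

\emph{Step 1: a feasible point gives a median.} Take any feasible point of \eqref{eq:sdp} with $t>0$. For $|H|=h$,
\[
\sum_{\ell\in H}A_\ell\succeq\sum_{\ell\in H}(\Theta-Z_\ell)\succeq h\Theta-\sum_{\ell=1}^LZ_\ell=X .
\]
In the same way, $\sum_{\ell\in H'}A_\ell^{-1}\succeq X'$ for $|H'|=h'$. The block constraint implies $X\succ0$ and $X'\succeq t^2X^{-1}$. So $M=X/t$ satisfies $M^{-1}\preceq X'/t$. This proves \eqref{eq:sandwich} with $t$ in place of $g$.

\emph{Step 2: the feasible set is compact and has an interior point.} The constraints imply $h\Theta\succeq\sum_\ell Z_\ell\succeq0$ and $\sum_\ell Z_\ell\succeq L\Theta-\sum_\ell A_\ell$. Since $h<L$, we get $0\preceq\Theta\preceq\sum_\ell A_\ell$ and $0\preceq Z_\ell\preceq h\Theta$. The primed variables are bounded in the same way, and $t^2\le\|X\|\|X'\|$. Thus the maximum is attained.

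The point $t=0$, $\Theta=\Theta'=I/(2\kappa)$, $Z_\ell=Z'_\ell=I/(4L\kappa)$ satisfies each constraint with slack at least $I/(4L\kappa)$. So the feasible set lies between two balls whose radii and inverse radii are bounded by a polynomial in $n,L,\kappa$. The ellipsoid method \cite{gls} then finds a feasible point whose value is within $\eta$ of the maximum, in the stated time.

\emph{Step 3: the maximum is at least $g$.} By Step 2, Slater's condition holds and there is no duality gap. Use the block matrix of Lemma \ref{lem:dual} as the multiplier of the block constraint. Use $R_\ell\succeq0$ and $R'_\ell\succeq0$ for the constraints that involve $A_\ell$ and $A_\ell^{-1}$. The Lagrangian is
\begin{align*}
t(1-2\tr Q)&+\tr\Big[\Big(hR-\sum_\ell R_\ell\Big)\Theta\Big]+\sum_\ell\tr[(R_\ell-R)Z_\ell]+\sum_\ell\tr(R_\ell A_\ell)\\
&+\tr\Big[\Big(h'R'-\sum_\ell R'_\ell\Big)\Theta'\Big]+\sum_\ell\tr[(R'_\ell-R')Z'_\ell]+\sum_\ell\tr(R'_\ell A_\ell^{-1}).
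\end{align*}
Its supremum over $t,\Theta,\Theta'$ and $Z_\ell,Z'_\ell\succeq0$ is finite exactly when $\tr Q=1/2$ and the hypotheses of Lemma \ref{lem:dual} hold. In that case the supremum is the sum in the lemma, which is at least $g$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

Index $\binom Lh\binom hg$ coordinates by the pairs $(H,H')$ with $|H|=h$, $|H'|=h'$ and $H\cup H'=[L]$. Each pair has $|H\cap H'|=g$. For $\eta>0$, let $A_\ell$ be diagonal, with entry at $(H,H')$ equal to
\[
1\ \text{ if }\ell\in H\cap H',\qquad\eta\ \text{ if }\ell\in H\setminus H',\qquad1/\eta\ \text{ if }\ell\in H'\setminus H .
\]
Set any remaining diagonal entries to $1$. Let $M$ be a $(C_+,C_-)$-median of these inputs.

Fix $H$. Let $x$ be a unit vector supported on the coordinates $(H,\cdot)$, with entries of equal size and arbitrary signs. By symmetry, each $\ell\in H$ lies in $H'$ for a fraction $g/h$ of these coordinates. So $x^\top A_\ell x\le g/h+\eta$ for all $\ell\in H$. Fact \ref{fact:dir} gives $x^\top Mx\le C_+(g/h+\eta)$.

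Average this over the signs and then over $H$. The mean of $M_{ii}$ over the indexed coordinates is at most $C_+(g/h+\eta)$. The same argument with $H'$ fixed shows that the mean of $(M^{-1})_{ii}$ is at most $C_-(g/h'+\eta)$. Since $M_{ii}(M^{-1})_{ii}\ge1$, the Cauchy--Schwarz inequality gives
\[
C_+C_-(g/h+\eta)(g/h'+\eta)\ge1 .
\]
If $C_+C_-<hh'/g^2$, this fails for small $\eta$. \qed

\subsection{Proof of Theorem \ref{thm:iter}}\label{pf:iter}

\begin{lemma}\label{lem:vote}
For $A,B\succ0$, $s>0$ and $x\ne0$,
\[
1-D(A^{-1},B^{-1};Bx)-s\ \le\ \frac{x^\top(sB:A)x}{s\|x\|_B^2}\ \le\ D(A,B;x)+\frac1s .
\]
\end{lemma}

\begin{proof}
Let $x'$ attain the minimum that defines $D(A,B;x)$. The cone contains all multiples of $x'$. So $x'$ is either zero or the $B$-orthogonal projection of $x$ onto a line. Hence $\|x'\|_A\le\|x'\|_B\le\|x\|_B$. Using this $x'$ in \eqref{eq:par} gives the upper bound.

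Now apply the upper bound to $A^{-1}$, $B^{-1}$, $1/s$ and $y=Bx$. We have $(sB)^{-1}:A^{-1}=(sB+A)^{-1}$ and $\|y\|_{B^{-1}}=\|x\|_B$. Thus
\[
y^\top(sB+A)^{-1}y\le\big(1+D(A^{-1},B^{-1};y)/s\big)\|x\|_B^2 .
\]
By \eqref{eq:par}, $x^\top(sB:A)x=s\|x\|_B^2-s^2y^\top(sB+A)^{-1}y$. The lower bound follows.
\end{proof}

We also use the matrix Chernoff bound \cite[Theorem 5.1]{tropp}, combined with Pinsker's inequality.

\begin{claim}\label{cl:chernoff}
Let $W_1,\dots,W_L$ be independent $n\times n$ matrices with $0\preceq W_\ell\preceq I$, and let $W$ be their average. For $\eta>0$, each of the events $\lambda_{\max}(W)\ge\lambda_{\max}(\E W)+\eta$ and $\lambda_{\min}(W)\le\lambda_{\min}(\E W)-\eta$ has probability at most $ne^{-2\eta^2L}$.
\end{claim}

Define
\[
V(s):=\frac1{sL}\sum_\ell B^{-1/2}(sB:A_\ell)B^{-1/2}=\frac1L\sum_\ell\big(I+sB^{1/2}A_\ell^{-1}B^{1/2}\big)^{-1}.
\]
Each term of the last sum lies between $0$ and $I$ and decreases with $s$. Also $\Psi(sB)=(s/\alpha)B^{1/2}V(s)B^{1/2}$. We first show that the hypotheses of parts 1 and 2 imply, respectively,
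\begin{equation}\label{eq:barrier}
V(4/\gamma)\preceq(\alpha-\gamma/2)I,\qquad V(\gamma/4)\succeq(\alpha+\gamma/2)I .
\end{equation}

In setting (D), Lemma \ref{lem:vote} gives these bounds with $3\gamma/4$ in place of $\gamma/2$. In setting (R), let $V^\circ$ be the same average for the intended messages. Applying the lemma at each fixed $x$ and taking expectations gives
\[
\E V^\circ(4/\gamma)\preceq(\alpha-\tau-3\gamma/4)I,\qquad\E V^\circ(\gamma/4)\succeq(\alpha+\tau+3\gamma/4)I,
\]
respectively. Apply Claim \ref{cl:chernoff} with $\eta=\gamma/4$. Whatever the adversary does, $\|V(s)-V^\circ(s)\|\le\tau$. So each bound in \eqref{eq:barrier} holds with probability at least $1-ne^{-\gamma^2L/8}$.

\emph{Part 1.} Suppose that $M_t\preceq sB$ with $s\ge4/\gamma$. Since $\Psi$ is increasing, \eqref{eq:inexact} and \eqref{eq:barrier} give
\[
M_{t+1}\preceq s\Big(1-\frac\gamma{2\alpha}+\frac\gamma4\Big)B\preceq se^{-\gamma/4}B .
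\]
We have $M_0\preceq\kappa B$. By induction, $M_t\preceq\max\{4/\gamma,\ \kappa e^{-\gamma t/4}\}B$.

\emph{Part 2.} Suppose that $M_t\succeq sB$ with $s\le\gamma/4$. Then $M_{t+1}\succeq\Psi(sB)\succeq s(1+\gamma/2)B\succeq se^{\gamma/4}B$. We have $M_0\succeq B/\kappa$. By induction, $M_t\succeq\min\{\gamma/4,\ e^{\gamma t/4}/\kappa\}B$.

Both conclusions follow at $t=T$. \qed

\subsection{Proof of Proposition \ref{prop:gm}}\label{pf:gm}

Apply Theorem \ref{thm:lower} to $L-1$ nodes with $h=h'=L-2$. It gives inputs $A_1,\dots,A_{L-1}$ that have no $(1,1)$-median. Let $M$ be a GM of these inputs. Then there are a set $H$ of size $L-2$ and a symmetric $B$ such that
\[
A_\ell\succeq B\ \text{ for all }\ell\in H,\qquad M\not\succeq B,
\]
or such that the same holds with the order reversed. In the second case, replace all the matrices by their negatives. This preserves GMs and puts us in the first case.

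Let $j$ be the index outside $H$. Form a new instance from the inputs in $H$ and two copies of $M$. For any symmetric $X$, the triangle inequality and the optimality of $M$ give
\[
\sum_{\ell\in H}\|X-A_\ell\|_\diamond+\|X-M\|_\diamond\ \ge\ \sum_{\ell=1}^{L-1}\|X-A_\ell\|_\diamond-\|M-A_j\|_\diamond\ \ge\ \sum_{\ell\in H}\|M-A_\ell\|_\diamond .
\]
The second copy adds $\|X-M\|_\diamond$ to the left side. So $M$ is the unique GM of the new instance.

Let $s=\lambda_{\max}(B-M)>0$. Apply the map $X\mapsto(X-B)/s+(1+\eta)I$ to all $L$ inputs. It carries the GM to the GM. The inputs in $H$ become $\succeq I$, and $M$ becomes a matrix whose smallest eigenvalue is $\eta$. \qed

\subsection{Proof of Theorem \ref{thm:sub}: accuracy}\label{pf:sub}

Write $A_\ell=A(\U_\ell)$ and $A^*=A(\U)$. Let $z=x+y\ne0$ with $x\in\U$ and $y\in\U^\perp$. Let $y'$ attain the minimum in $\extra_\ell(y)$, with $y'=0$ if $y=0$. Put $z'=x+y'$. Then
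\[
\|z'\|_{A_\ell}^2\le\delta^{-1}(\|x\|+\delta\|y'\|)^2+\delta\|z'\|^2\le3\delta^{-1}\|x\|^2+3\delta\|y'\|^2=3\|z'\|_{A^*}^2 .
\]
Also $\|z-z'\|_{A^*}^2=\delta\|y-y'\|^2$ and $\|z\|_{A^*}^2\ge\delta\|y\|^2$. So $D(A_\ell,3A^*;z)\le\extra_\ell(y)$, and this dissent is zero if $y=0$. Passing to orthogonal complements bounds $D(A_\ell^{-1},3(A^*)^{-1};z)$ by $\miss_\ell(x)$ in the same way.

Let $c=12/\gamma$. Apply Theorem \ref{thm:iter} with $\kappa=1/\delta$, and with $B=3A^*$ or $B=A^*/3$. The hypothesis of part 1 gives $M_T\preceq cA^*$. The hypothesis of part 2 gives $M_T\succeq A^*/c$.

By the definition of $\hat\U$, we have $P_{\hat\U}\preceq M_T$ and $I-P_{\hat\U}\preceq M_T^{-1}$. In part 1, a unit $y\in\U^\perp$ therefore satisfies $\|P_{\hat\U}y\|^2\le y^\top M_Ty\le c\delta$. Part 2 is symmetric.

For part 3 we may assume that $c\delta<1$, since $\SD\le1$. By eigenvalue monotonicity, the largest $\dim\U$ eigenvalues of $M_T$ are at least $1/(c\delta)>1$, and the others are at most $c\delta<1$. Hence $\dim\hat\U=\dim\U$ and $P_{\hat\U}\preceq c\delta M_T$. A unit $y\in\U^\perp$ now satisfies $\|P_{\hat\U}y\|^2\le(c\delta)^2$. For subspaces of equal dimension, $\SD(\hat\U,\U)=\|P_{\hat\U}(I-P_\U)\|$. So $\SD(\hat\U,\U)\le c\delta$. \qed

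\subsection{Proof of Theorem \ref{thm:sub}: running time}\label{pf:time}

\begin{claim}[Frequent Directions \cite{fd}]\label{cl:fd}
Given $G\in\R^{n\times N}$ and $m'\le\min\{n,N\}$, a deterministic algorithm finds $\tilde G\in\R^{n\times m'}$ in time $O(nNm')$ with the following property. For every $m<m'$,
\[
0\preceq GG^\top-\tilde G\tilde G^\top\preceq\frac{\|G-G_m\|_F^2}{m'-m}\,I,
\]
where $G_m$ is a best rank-$m$ approximation of $G$.
\end{claim}

We keep the iterate in the form $M=\mu I+FF^\top$, where $\mu>0$ and the $m$ columns of $F$ lie in the span of the inputs. Initially $\mu=1$ and $m=0$.

Let $U_\ell$ be an orthonormal basis matrix of $\U_\ell$. Put $\beta=\delta^{-1}-\delta$ and $J=(M+\delta I)^{-1}$. By \eqref{eq:par} and the Woodbury identity,
\[
M:A_\ell=(M:\delta I)+W_\ell,\qquad W_\ell:=MJU_\ell\big(\beta^{-1}I+U_\ell^\top JU_\ell\big)^{-1}U_\ell^\top JM .
\]
Here $W_\ell$ has rank at most $r$, and $0\preceq W_\ell\preceq M$. Also $M:\delta I=\mu'I+W_0$, where $\mu'=\mu\delta/(\mu+\delta)$ and $W_0\succeq0$ has its range inside that of $F$. Thus
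\[
\alpha\Psi(M)=\mu'I+GG^\top,\qquad GG^\top:=W_0+\frac1L\sum_{\ell=1}^LW_\ell,
\]
where $G$ has at most $m+Lr$ columns. They all lie in the span of the inputs.

Let $\Pi$ be the projection onto the orthogonal complement of the range of $F$. Then $\Pi W_0\Pi=0$. Each $\Pi W_\ell\Pi$ is $\preceq\mu\Pi$ and has rank at most $r$. Hence
\[
\|G-G_m\|_F^2\le\|\Pi G\|_F^2\le r\mu .
\]
Apply Claim \ref{cl:fd} with $m'=m+\lceil4r/(\alpha\gamma)\rceil$, padding $G$ with zero columns if needed. If $m'\ge\min\{n,Lr\}$, use an exact thin SVD of $G$ instead. In either case, $0\preceq GG^\top-\tilde G\tilde G^\top\preceq(\alpha\gamma\mu/4)I$. Take
\[
\alpha^{-1}\big(\mu'I+\tilde G\tilde G^\top\big)+(\gamma\mu/4)I
\]
as the next iterate. It has the required form. It satisfies \eqref{eq:inexact} because $\mu I\preceq M$. So the proof in Sec.~\ref{pf:sub} still applies.

We always have $m\le\min\{n,Lr\}$. The thin SVD of $F$, the construction of $G$, and its compression therefore each cost $O(Lnrm')$. Since $\alpha\ge\gamma$, we have $m'=O(Tr/\gamma^2)$ throughout. The total cost is $O(Lnr^2T^2/\gamma^2)$. This also covers the orthonormalization of the inputs and the final SVD, from which $\hat\U$ or its complement is read off. \qed

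\subsection{Proof of Proposition \ref{prop:sqrt}}\label{pf:sqrt}

Let $s_1,\dots,s_k$ be unit vectors in $\R^{k-1}$ with pairwise inner products $-1/(k-1)$. They sum to zero. Let $w,e$ be two further orthonormal vectors, orthogonal to all the $s_i$. Set
\[
\eta=\sqrt{\delta/k},\qquad x_i=s_i+\eta w,\qquad y_\pm=e\pm\eta w .
\]
Split the nodes into $k$ groups of size at most $f$. The nodes of group $j$ report $\spn\{x_i:i\ne j\}$. Each $x_i$ then lies in at least $L-f$ inputs.

The vectors $e$ and $w+(k-1)\eta s_j$ are orthogonal to the subspace of group $j$. So $\|P_\ell w\|\le k\eta$ and $\|P_\ell y_\pm\|\le k\eta^2\le\delta\|y_\pm\|$ for all $\ell$.

Suppose that $\|(I-P_{\mathcal V})x_i\|\le\eps\|x_i\|$ for all $i$ and that $\|P_{\mathcal V}y_\pm\|\le\eps\|y_\pm\|$. We have $\eta w=\frac1k\sum_ix_i=\frac12(y_+-y_-)$. Therefore
\[
\eta^2=\|(I-P_{\mathcal V})\eta w\|^2+\|P_{\mathcal V}\,\eta w\|^2\le2\eps^2(1+\eta^2).
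\]
Since $\eta<1$, this gives $\eps>\eta/2$. \qed

\subsection{Proof of Corollary \ref{cor:pca}}\label{pf:pca}

We use two standard results. First, the sample covariance $\hat\Sigma_\ell$ satisfies
\[
\|\hat\Sigma_\ell-\Sigma_\ell\|\le C_1K^2\Big(\sqrt{\frac{n+u}{q_\ell}}+\frac{n+u}{q_\ell}\Big)\|\Sigma_\ell\|
\]
with probability at least $1-2e^{-u}$, where $C_1$ is a numerical constant \cite[Sec.~4.7]{vershynin}. Second, the Davis--Kahan theorem \cite{dk} gives $\SD(\U_\ell,\U^*_\ell)\le2\|\hat\Sigma_\ell-\Sigma_\ell\|/\Delta$. Take $u=n+\log L$ and use a union bound. For large enough $C_0$, with probability at least $1-2e^{-n}$, every good node has $\SD(\U_\ell,\U^*_\ell)\le\delta$.

On this event, take $\U=\U^*$ and let $\ell$ be good. The cone in the definition of $\miss_\ell$ contains $\mathcal S_\ell$. The cone in the definition of $\extra_\ell$ contains $(\U^*)^\perp\cap\mathcal T_\ell^\perp$, because this subspace is orthogonal to $\U^*_\ell$. So, for unit $x\in\U^*$ and $y\in(\U^*)^\perp$,
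\[
\miss_\ell(x)\le1-x^\top P_{\mathcal S_\ell}x,\qquad\extra_\ell(y)\le y^\top P_{\mathcal T_\ell}y .
\]
A Byzantine node has dissent at most $1$. By \eqref{eq:ab}, the two levels in setting (D) are at most $1-a=1-\alpha-\gamma$ and $b+\tau=\alpha-\gamma$. Part 3 of Theorem \ref{thm:sub} gives $\SD(\hat\U,\U^*)\le12\delta/\gamma=\eps$.

For the converse, give every node Gaussian data with covariance $I+P_{\U^*_\ell}$, and let every node follow the protocol. Here $\U^*_\ell$ is spanned by $e_3$, together with $e_1$ if $\ell\le aL$, and with $e_2$ if $\ell>L-aL$.

Declare the last $\min\{a,\tau\}L$ nodes Byzantine. They all hold $e_2$. None holds $e_1$, because $a\le1-\tau$. At most $bL$ good nodes hold $e_2$. So \eqref{eq:ab} holds with $\U^*=\spn(e_1,e_3)$. If we instead declare the first $\min\{a,\tau\}L$ nodes Byzantine, it holds with $\U^*=\spn(e_2,e_3)$. The center's view has the same distribution in both cases. The two answers are at distance $1$, so no output is at distance less than $1/2$ from both. \qed

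\subsection{Proof of Theorem \ref{thm:rect}}\label{pf:rect}

Rescale so that $\eps=1$. We identify each quadratic form with its matrix and write $Q^*=Q_{Y^*}$.

Given $(v,z)\ne0$, let $v'$ be a nearest vector to $v$ with $\|(Y_\ell-Y^*)v'\|\le\|v'\|$. Put $z'=z-Y^*(v-v')$. Then
\[
Q_{Y_\ell}(v',z')\le3\|v'\|^2+2\|z'-Y^*v'\|^2\le3Q^*(v',z').
\]
Also $Q^*(v-v',z-z')=\|v-v'\|^2$ and $Q^*(v,z)\ge\|v\|^2$. So $D(Q_{Y_\ell},3Q^*;(v,z))$ is at most the first dissent of the theorem at $v$, and it is zero if $v=0$.

The inverse of $Q_Y$ is the form $(w,u)\mapsto\|u\|^2+\|w+Y^\top u\|^2$. This is $Q_{-Y^\top}$ with its two blocks exchanged. So the same argument bounds $D(Q_{Y_\ell}^{-1},3(Q^*)^{-1};(w,u))$ by the second dissent at $u$.

The eigenvalues of $Q^*$ lie in $[1/\kappa,\kappa]$ with $\kappa=(1+\|Y^*\|)^2$. Theorem \ref{thm:iter} gives $Q^*/c\preceq M_T\preceq cQ^*$ with $c=12/\gamma$. The vector $\hat Yv$ minimizes $z\mapsto M_T(v,z)$. Hence, for every $v$,
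\[
c^{-1}\|(\hat Y-Y^*)v\|^2\le M_T(v,\hat Yv)\le M_T(v,Y^*v)\le c\|v\|^2 .
\]
Thus $\|\hat Y-Y^*\|\le c$. \qed

\subsection{Proof of Corollary \ref{cor:ell}}\label{pf:ell}

Encode node $\ell$ as the form $\tilde A_\ell(\theta,t)=t^2+\|\theta-t\theta_\ell\|_{A_\ell}^2$ on $\R^{n+1}$. Its inverse is the form $(y,s)\mapsto w_\ell(y)^2+(s+y^\top\theta_\ell)^2$. Let $M$ be the Loewner Median of these forms with $h=L-f$ and $h'=j-f$, so that $g=j-2f$. Output
\[
\mathcal E:=\{\theta:M(\theta,1)\le2h/g\}.
\]

Call a node correct if its ellipsoid contains $\theta^*$. At least $h$ nodes are correct, and each has $\tilde A_\ell(\theta^*,1)\le2$. So $\theta^*\in\mathcal E$.

Fix $y$ and put $\tilde y=(y,-y^\top\theta^*)$. A correct node has $\tilde y^\top\tilde A_\ell^{-1}\tilde y\le2w_\ell(y)^2$. At least $h'$ of the $j$ nodes with the smallest $w_\ell(y)$ are correct. So $\tilde y^\top M^{-1}\tilde y\le2(h'/g)\,w_{(j)}(y)^2$. For $\theta\in\mathcal E$, the Cauchy--Schwarz inequality gives
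\[
|y^\top(\theta-\theta^*)|^2\le M(\theta,1)\cdot\tilde y^\top M^{-1}\tilde y\le\frac{4hh'}{g^2}\,w_{(j)}(y)^2 .
\]
This is the claimed bound. \qed

\section{Conclusions, Extensions and Open Questions}\label{sec:concl}

We showed that positive definite matrices have a median that respects every majority bound in the Loewner order, up to the exact dimension-free factor $(L-f)/(L-2f)$. An iteration with a loss of the same order also accepts fractional and random votes. This led to medians for subspaces, rectangular matrices and ellipsoids that need a majority in each direction but do not need any accurate input.

\subsection{Extensions}

Algorithm \ref{alg:iter} can itself be federated. The center broadcasts $M_t$, and node $\ell$ returns $M_t:A_\ell$. The center replaces any reply that is not between $0$ and $M_t$ by zero. If Byzantine nodes are counted with dissent $1$ in setting (D), the proof of Theorem \ref{thm:iter} uses nothing else about their replies. They may therefore lie differently in each round.

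In setting (D), part 3 of Theorem \ref{thm:sub} does not require $\delta$ to be known, because its hypothesis remains true when $\delta$ is increased. One can use Lepski's method \cite{lepski}. Compute an output $\hat\U_i$ for each $\delta_i=2^{-i}$ with $1\le i\le i_{\max}$. Return $\hat\U_j$ for the largest $j$ such that $\SD(\hat\U_j,\hat\U_i)\le24\delta_i/\gamma$ for all $i<j$. For $\delta\le1/2$, the triangle inequality bounds the error by $72\max\{\delta,\delta_{i_{\max}}\}/\gamma$.

\subsection{Open Questions}

The instance in Theorem \ref{thm:lower} has dimension exponential in $L$ when $f$ is proportional to $L$. We do not know the best distortion when $n$ is polynomial in $L$. The factor $1/\gamma$ is optimal in Theorem \ref{thm:iter}, but we have not shown this for part 3 of Theorem \ref{thm:sub} or for Theorem \ref{thm:rect}. Finally, it would be useful to keep these guarantees while also averaging out the sampling noise of the nodes that share a direction.

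\end{document}
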